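# THE RELAXATION METHOD AND THE REFLEXION PROCESS IN NORMED SPACES

Claude

*Autonomous unpublished manuscript*

## I. Statement of Problem and Main Results

**1. The two processes.** Let $\|x\|$ be a norm on $\mathbb R^n$, $n\ge2$. *We assume throughout that its unit ball is strictly convex and smooth.* The gradient $Jx$ of $\frac12\|x\|^2$ is then the linear functional of norm $\|x\|$ whose value at $x$ is $\|x\|^2$. The map $J$ is an odd, homogeneous homeomorphism onto the dual space. A closed convex set $A$ has exactly one point $q$ nearest to a given point $p$, characterized by

$$J(p-q)\,(a-q)\le0\qquad(a\in A).\tag{1.1}$$

We call the norm *euclidean* if it comes from an inner product.

Let $A$ be the non-empty intersection of finitely many half-spaces $f_i(x)\le c_i$, where $\|f_i\|=1$, and put $v_i=J^{-1}f_i$. If $p\notin A$, choose $j$ so that $f_j(p)-c_j$ is largest. This number is the distance from $p$ to the most distant half-space, and $-v_j$ is the direction in which that distance is attained. The *relaxation method* with parameter $0<\lambda\le2$ iterates the step

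$$p_1=p-\lambda\,(f_j(p)-c_j)\,v_j .\tag{1.2}$$

Next let $A$ be a convex body, that is, a compact convex set with interior points. The *reflexion process* with respect to $A$ iterates

$$p_1=2q-p,\qquad q \text{ the point of } A \text{ nearest to } p.\tag{1.3}$$

Either process terminates when it reaches $A$.

In a euclidean norm, (1.2) terminates or converges to a solution if $\lambda<2$ (Agmon **(1)**, Motzkin and Schoenberg **(8)**). Motzkin and Schoenberg also proved two termination theorems: (1.2) terminates if $\lambda=2$ and $A$ has interior points, and (1.3) always terminates. Their proofs start from Fejér monotonicity, the fact that no step increases the distance to any point of $A$. This is lost in other norms, although the processes and the statements still make sense. We ask *in which norms the theorems themselves remain true.*

The two termination theorems behave quite differently. The first is true only in euclidean norms. The second is true in all norms close to a euclidean one, provided that closeness is measured with three derivatives.

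**2. Statement of the main theorems.** We begin with (1.2).

THEOREM 1. *Let $n\ge3$ and let the norm be non-euclidean. There are three half-spaces whose intersection $A$ has interior points, a functional $h\neq0$, and a number $\delta>0$, such that for every $\lambda\in(0,2]$ and every $p_0$ with $h(p_0)>0$ the method (1.2) gives*

$$\operator​name{dist}(p_\nu,A)\ge(1+\lambda\delta)^\nu h(p_0).$$

THEOREM 2. *Let $n=2$.*

CASE 1. *If $0<\lambda\le1$, then in every norm (1.2) terminates or converges to a point of $A$.*

CASE 2. *If $1<\lambda\le2$, there are a norm and a square $A$ for which some sequence (1.2) tends to infinity.*

CASE 3. *For every non-euclidean norm there are $\lambda_0<2$ and three half-planes, whose intersection has interior points, such that for each $\lambda\in(\lambda_0,2]$ some sequence (1.2) tends to infinity.*

Together with **(8)** these give

COROLLARY 1. *The method (1.2) with $\lambda=2$ terminates for all starting points and all systems whose solution set has interior points if and only if the norm is euclidean.*

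For (1.3), let $|x|$ and $\langle x,y\rangle$ be the standard norm and inner product. We identify functionals with vectors and put

$$E(x)=Jx-x.$$

Our principal result is the second case of

THEOREM 3. *In each of the following cases (1.3) terminates for every convex body and every starting point.*

CASE 1. *The dimension is $n=2$.*

CASE 2. *The norm is of class $C^3$ away from the origin, and*

$$|E(x)|,\ |DE(x)|,\ |D^2E(x)|\le\varepsilon_n\qquad(|x|=1),\tag{1.4}$$

*where $\varepsilon_n>0$ is a constant depending only on $n$.*

The last condition in (1.4) cannot be omitted.

THEOREM 4. *Let $n\ge3$. In each of the following cases (1.3) produces an infinite sequence for some bounded polytope with interior points and some starting point.*

CASE 1. *The norm is $(\sum|x_i|^r)^{1/r}$, with $1<r<\infty$ and $r\ne2$.*

CASE 2. *Given $\varepsilon>0$, the norm is a suitable one, of class $C^\infty$ away from the origin, with $|E|,|DE|\le\varepsilon$ on $|x|=1$.*

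**3. Remarks.** (a) The constant in (1.4) does not depend on the body. This is the difficulty, since a thin body may require arbitrarily many steps, each of which departs a little from a euclidean step. Theorem 1 shows that for (1.2) such departures can accumulate, however small they are. For (1.3) we show that their sum is a line integral, controlled by an area rather than by a length.

(b) The closest earlier results known to us characterize euclidean norms by stronger properties. Phelps **(9)** did so for $n\ge3$ by means of Fejér's description of the convex hull. Stiles **(10)** did so, also for $n\ge3$, by requiring alternating projections onto two subspaces to converge to the *nearest* point of the intersection. Theorem 1 excludes convergence to any solution, and even boundedness. Goffin's refinements **(3)** of the termination theorem are euclidean, while Bregman **(2)** recovers monotonicity by using a different projection. We know of no earlier treatment of the termination of (1.3) in other norms.

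(c) Two of the cases rest on known ideas. Theorem 2, Case 1, uses the antinorm, for whose relation to nearest-point maps see **(7)**. Theorem 3, Case 1, adapts the normal-cone argument of **(8)**.

(d) Smoothness is necessary for Theorem 3. If two different functionals $f,f'$ of norm one equal $1$ at a unit vector $u$, then reflexion with respect to the wedge $f\le0\le f'$ interchanges $u$ and $-u$ forever. We do not determine the exact class of norms in which (1.3) always terminates when $n\ge3$.

The four theorems are proved in II, III, IV and V respectively.

## II. A Proof of Theorem 1

**4. Three normals out of a plane.** We use Kakutani's theorem **(5)**: a normed space of dimension at least three is euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one.

Suppose that $J^{-1}$ maps a two-dimensional subspace $P$ of the dual into a two-dimensional subspace $Q$. If $f\in P$ has norm one and $g$ annihilates $Q$, then

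$$\|f+g\|\ge(f+g)(J^{-1}f)=1.$$

Hence the annihilator of $Q$ is a complement of $P$, and the projection onto $P$ along it has norm one. The dual norm is not euclidean, so this fails for some $P$.

There are therefore unit functionals $f_1,f_2,f_3$ in one plane $P$ such that $v_1,v_2,v_3$ are linearly independent. No two of the $f_i$ are proportional. After changes of sign we have

$$b_1f_1+b_2f_2+b_3f_3=0,\qquad b_i>0.$$

The functionals $h$ with all $h(v_i)<0$ form a non-empty open set. Choose one outside $P$. Replace $f_3$ by $(f_3+th)/\|f_3+th\|$, with $t>0$ so small that $h$ is still negative at the new $v_3$.

The three functionals are now independent, so $A=\{x: f_1(x),f_2(x),f_3(x)\le0\}$ has interior points. Moreover $h$ is a positive combination of them. After scaling $h$ we have, for some $\delta>0$,

$$h=\sum\gamma_if_i,\qquad\gamma_i>0,\qquad\sum\gamma_i=1,\qquad h(v_i)\le-\delta .$$

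Thus $h(p)\le\max_if_i(p)\le\mathrm{dist}(p,A)$. If $h(p)>0$, the step (1.2) gives

$$h(p_1)=h(p)-\lambda f_j(p)h(v_j)\ge(1+\lambda\delta)h(p).$$

This proves Theorem 1. The functional $h$ increases whichever violated inequality is used, so no other rule of selection restores convergence.

## III. A Proof of Theorem 2

**5. Proof of Theorem 2, Case 1.** The *antinorm* is $[x]=\max_{\|w\|\le1}\det(x,w)$. It is a rotated copy of the dual norm, hence strictly convex.

Let $\|v\|=1$ and $f=Jv$. We have $[x-tv]\ge|\det(x,v)|$ for all $t$. Equality holds at $t=f(x)$, because $\det(x-tv,\cdot)$ is then a multiple of $f$. So $[x-tv]$ is strictly decreasing for $t\le f(x)$.

If $a\in A$ and $\lambda\le1$, then $0<\lambda(f_j(p)-c_j)\le f_j(p-a)$. Consequently

$$[p_1-a]<[p-a].\tag{3.1}$$

An infinite sequence $\{p_\nu\}$ is therefore bounded, and $[p_\nu-a]$ converges. Let $l$ be the limit of a subsequence along which the same half-space is used. If $l\notin A$, that half-space is a most distant one from $l$, and (3.1) at $p=l$ contradicts the convergence of $[p_\nu-a]$. Hence $l\in A$, and (3.1) with $a=l$ gives $p_\nu\to l$.

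**6. On expanding cycles.** The other two cases follow from

LEMMA 1. *Let $n=2$. Suppose that for the system $f_i(x)\le0$ the method (1.2) produces $x_0,x_1,\dots,x_k=\mu x_0$, where $\mu>1$, and that the most distant half-plane is unique at each step. Then for the system $f_i(x)\le1$ it produces a sequence tending to infinity.*

*Proof.* The product of the $k$ linear maps used has determinant $(1-\lambda)^k$. Its eigenvalues are thus $\mu$ and a number of modulus less than one. So the product of the corresponding affine maps for the second system has a fixed point $z_0$. Let $z_j$ be the image of $z_0$ after $j$ of these maps. Applied cyclically to $z_0+Rx_0$, they give $z_j+R\mu^\nu x_j$ at step $k\nu+j$. For large $R$ each half-plane so used is violated and is the most distant one.

**7. Proof of Theorem 2, Case 2.** Choose $\theta\in(0,1)$ with $\lambda(1+\theta)>2$. Let the unit circle consist of the four parabolic arcs which join the points $\pm(1,-\theta)$, $\pm(\theta,1)$ and touch the square $[-1,1]^2$ there. It is invariant under the quarter turn $Q(\xi,\eta)=(-\eta,\xi)$. Let the $f_i$ be the coordinate functionals and their negatives.

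The equation $\mu^2-\lambda\theta\mu-(\lambda-1)=0$ has a root $\mu>1$. Put $t=(\lambda-1)/\mu\in(0,1)$ and $x_0=(1,t)$. For the homogeneous system the next point is

$$(1-\lambda,\ t+\lambda\theta)=\mu Qx_0.$$

Hence $x_4=\mu^4x_0$, and Lemma 1 applies.

**8. Proof of Theorem 2, Case 3.** For a unit vector $v$ let $R_vx=x-2Jv(x)\,v$. We write $R_i$ for $R_{v_i}$ and $f_i$ for $Jv_i$.

(a) *There are unit vectors $v_1,v_2$, with $\|v_1+v_2\|$ arbitrarily small, such that $\log\|R_1x\|-\log\|x\|$ has a non-zero derivative at $v_2$.*

Suppose not. Then every $R_v$ preserves the norm on arcs of a fixed size about $\pm v$. Parametrize the unit circle by $\gamma(t)$ with $\det(\gamma,\gamma')=1$. The map $S_t=-R_{\gamma(t)}$ fixes $\gamma(t)$ and has determinant $-1$. So $S_t\gamma(t+s)=\gamma(t-s)$ for $|s|\le s_0$, where $s_0>0$ is fixed. It follows that

$$\gamma(u+s)=S_{t+s/2}S_t\,\gamma(u)\qquad(|s|,\ |u-t|\le s_0/2).$$

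Two values of $u$ show that the matrix on the right is differentiable in $s$. Hence $\gamma'=B\gamma$ near $t$, with a constant matrix $B$. On overlapping intervals these matrices agree. The closed curve $\gamma(u)=e^{uB}\gamma(0)$ is then an ellipse, contrary to assumption.

(b) *A cycle with multiplier one.* Take $v_1,v_2$ as in (a), and write $R_1v_2=-\beta v_3$ with $\beta>0$, $\|v_3\|=1$. The derivative in (a) is $-\beta^{-1}f_3R_1-f_2$. So the functional $f'=-\beta f_2R_1$ satisfies

$$f'\ne f_3,\qquad f'(v_3)=1,\qquad R_1R_2R_1x=x-2f'(x)v_3.$$

Also $v_3\ne v_2$, since otherwise $v_2=-v_1$ and $f'=f_3$.

The maps $R_3,R_1,R_2,R_1$, applied in turn, give

$$v_3\to-v_3\to v_2/\beta\to-v_2/\beta\to v_3.\tag{3.2}$$

At each step the functional used is positive and strictly the largest. At $v_3$ and $v_2$ this follows from strict convexity. At $-v_3$ and $-v_2$ it holds because $f_1$ is close to $1$ there, while $f_2,f_3$ are close to $-1$.

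The product of the four maps is the shear $x\mapsto x+2(f_3-f')(x)v_3$. Its only eigenvectors are the multiples of $v_3$.

(c) *Making the cycle expand.* Choose $w$ with $f_3(w)=0$ and $f'(w)=1$. Replace $v_3$ by $\tilde v=(v_3+sw)/\|v_3+sw\|$ and $f_3$ by $\tilde f=J\tilde v$. As $s\to0$,

$$\|v_3+sw\|=1+o(s),\qquad \tilde f(v_3)=\|v_3+sw\|-s\tilde f(w)=1+o(s).$$

The new product has determinant $1$ and trace

$$4f'(\tilde v)\tilde f(v_3)-2=2+4s+o(s).$$

For small $s>0$ it has a simple eigenvalue $\mu>1$. By (b), a corresponding unit eigenvector, suitably signed, tends to $v_3$ as $s\to0$. The strict choices in (3.2) therefore persist. With $s$ fixed, they and the eigenvalue persist also for $\lambda$ near $2$. Lemma 1 completes the proof.

## IV. A Proof of Theorem 3

**9. Properties of an infinite sequence.** Suppose that (1.3) does not terminate. Let $q_\nu$ be the point of $A$ nearest to $p_\nu$, and put

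$$y_\nu=p_\nu-q_\nu,\qquad d_\nu=\|y_\nu\|,\qquad f_\nu=Jy_\nu .$$

Since $p_{\nu+1}=q_\nu-y_\nu$, we have $d_{\nu+1}\le d_\nu$ and, by (1.1),

$$q_k-q_{k+1}=y_k+y_{k+1},\qquad\langle f_k,q_j-q_k\rangle\le0\quad\text{for all } j,k.\tag{4.1}$$

LEMMA 2. *There is $\theta<1$ with $d_{\nu+1}\le\theta d_\nu$. The sequence converges to a boundary point $l$ of $A$, and*

$$\sum_{\nu\ge m}\langle f_\nu,q_\nu-l\rangle=o(d_m^2)\qquad(m\to\infty).\tag{4.2}$$

*Proof.* Let $A$ contain the ball of centre $a$ and radius $r$, and put $u_\nu=y_\nu/d_\nu$. Then $Ju_\nu(a-q_\nu)\le-r$. For $0<t\le1/d_0$ the point $q_\nu+td_\nu(a-q_\nu)$ lies in $A$. Therefore

$$d_{\nu+1}\le d_\nu\|u_\nu+t(a-q_\nu)\|\le d_\nu(1-tr+o(t)),$$

uniformly in $\nu$, because $J$ is uniformly continuous on bounded sets. Fixing a small $t$ gives $\theta$. Hence $p_\nu$ and $q_\nu$ converge to a boundary point $l$, and

$$q_\nu-l=y_\nu+2\sum_{j>\nu}y_j=O(d_\nu).\tag{4.3}$$

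Every limit point of $Ju_\nu$ is an outer normal of $A$ at $l$. So there are outer normals $g_\nu$ at $l$ with $Ju_\nu-g_\nu\to0$. Then

$$0\le Ju_\nu(q_\nu-l)\le(Ju_\nu-g_\nu)(q_\nu-l)=o(d_\nu).$$

Multiplying by $d_\nu$ and summing gives (4.2).

**10. Proof of Theorem 3, Case 1.** The outer normals at $l$ fill a closed sector of angle less than $\pi$, since $A$ has interior points. Its image $U$ under the odd homeomorphism $J^{-1}$ is again such a sector, and so is convex.

Let $T$ be the closed cone generated by $A-l$. If $0\ne u\in U$, then $Ju\le0$ on $T$ while $Ju(u)>0$. Thus $U\cap T=\{0\}$. Separating a compact base of $U$ from $T$, we find a functional $g$ with $g\le0$ on $T$ and $g>0$ on $U\setminus\{0\}$.

The limit points of $u_\nu$ lie in $U$, so $g(y_\nu)>0$ for all large $\nu$. By (4.3), $g(q_\nu-l)>0$ for these $\nu$. This contradicts $q_\nu-l\in T$.

**11. On line integrals along polygons.** Let $\gamma$ be a piecewise linear path in $\mathbb R^N$, defined on a compact interval $I$. Oscillations and Lipschitz constants are taken in the maximum norm. Let $N_I(s)$ be the largest number of non-overlapping subintervals on each of which $\gamma$ has oscillation at least $s$, and put

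$$V(I)=\int_0^\infty sN_I(s)\,ds.$$

This is finite, because $sN_I(s)$ is at most the length of $\gamma$ and vanishes for large $s$. If $I_1,I_2,\dots$ are non-overlapping subintervals of $I$, then $\sum V(I_j)\le V(I)$.

The next lemma is a variant of Young's inequality **(11)**; compare also **(6)**.

LEMMA 3. *If $g$ has Lipschitz constant $L$ on $\gamma(I)$, then for each coordinate $\gamma^i$*

$$\Big|\int_Ig(\gamma)\,d\gamma^i\Big|\le\max_I|g(\gamma)|\cdot\mathrm{osc}_I\,\gamma+8LV(I).$$

*Proof.* We may assume that $s_0=\mathrm{osc}_I\,\gamma>0$. Put $s_j=2^{-j}s_0$ and $P_0=\{I\}$. Obtain $P_j$ by cutting each interval of $P_{j-1}$, from left to right, into intervals of oscillation $s_j$ and at most one remainder of smaller oscillation. Then

$$\#P_j\le N_I(s_0)+\dots+N_I(s_j).$$

Let $S_j$ be the left Riemann–Stieltjes sum on $P_j$. These sums tend to the integral, and $|S_0|$ is bounded by the first term of the assertion. Also $|S_j-S_{j-1}|\le Ls_{j-1}s_j\,\#P_j$. Since $\int_{s_{j+1}}^{s_j}sN_I(s)\,ds\ge\frac38s_j^2N_I(s_j)$, we obtain

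$$\sum_{j\ge1}|S_j-S_{j-1}|\le\tfrac83L\sum_{j\ge0} s_j^2N_I(s_j)\le8LV(I).$$

**12. The accumulated error.** Assume (1.4) with a small number $\varepsilon\le1/10$ in place of $\varepsilon_n$. From now on $C$ denotes constants depending only on $n$, and "small" refers to a bound depending only on $n$.

Define the error of the steps $0,\dots,m$ relative to a point $z$ by

$$\Sigma(z)=\sum_{k=0}^m\langle E(y_k),q_k-z\rangle .$$

Because $|p_k-z|^2-|p_{k+1}-z|^2=4\langle y_k,q_k-z\rangle$, we have

$$4\sum_{k=0}^m\langle f_k,q_k-z\rangle=|p_0-z|^2-|p_{m+1}-z|^2+4\Sigma(z).\tag{4.4}$$

The following bounds do not depend on $m$ or on $A$.

LEMMA 4. *Let $\varepsilon$ be small, and suppose that $\frac12\le d_k\le1$ for $0\le k\le m$. Then $|q_k-q_0|\le4$ for these $k$, and for every $z$*

$$|\Sigma(z)|\le C\varepsilon\,(1+|z-q_0|).\tag{4.5}$$

*Proof.* In (a)–(c) we assume the bound $|q_k-q_0|\le4$ and prove (4.5). The assumption is removed in (d).

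(a) *Coordinates.* We have $\frac25\le|y_k|\le\frac{11}{10}$. Multiply $E$ by a fixed smooth radial function which is $0$ for $|y|\le\frac15$ and $1$ for $|y|\ge\frac25$, and keep the name $E$. The values $E(\pm y_k)$ are unchanged and $E$ is still odd. Now $E$, $DE$, $D^2E$ are bounded by $C\varepsilon$ on the whole ball $|y|\le2$.

By John's theorem **(4)**, the convex hull of $q_0,\dots,q_m$ contains an ellipsoid, possibly degenerate, and is contained in the concentric ellipsoid $n$ times as large. Place the origin for the points $p_k,q_k,z$ at its centre, and take orthonormal coordinates along its axes. Denote its semi-axes by $\sigma_i/n$. Then $|q_k^i|\le\sigma_i\le C$.

By (4.1), $f_k$ attains its maximum over the hull at $q_k$. Hence $\langle f_k,q_k\rangle\ge\sigma_i|f_k^i|/n$ for each $i$, and

$$W:=\sum_{k=0}^m\sum_{i=1}^n\sigma_i|f_k^i|\le n^2\sum_{k=0}^m\langle f_k,q_k\rangle.\tag{4.6}$$

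Put $Y_k=(-1)^ky_k$ and $F_k=(-1)^kf_k=Y_k+E(Y_k)$. Let $q(t),Y(t),F(t)$ be the linear interpolations of $q_k,Y_k,F_k$ on $[0,m]$. By (4.1),

$$\dot Y=(-1)^k\dot q\quad\text{on }(k,k+1),\qquad\text{and so}\qquad|\dot Y^i|\le2\sigma_i.\tag{4.7}$$

We apply §11 to the path $\gamma=(q,Y)$, whose oscillation is at most $C$. Write $N(s)$ and $V$ for the quantities belonging to $[0,m]$.

(b) *We have $V\le CW$.* Fix $s>0$ and take $N(s)$ non-overlapping intervals of oscillation at least $s$. Shrink each to a minimal such interval $I$. On $I$ the oscillation is exactly $s$, and some coordinate of $\gamma$ changes by $\pm s$ between the end points.

Suppose first that this coordinate is $Y^i$. Split any subinterval of $I$ at the first and last integers it contains, if there are any. On each of the at most three pieces, the increment of $F-Y$ is at most $C\varepsilon$ times that of $Y$ in size. For small $\varepsilon$ there is therefore a constant $b$ with

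$$|F^i-Y^i-b|\le s/8\quad\text{on } I.$$

The values of $Y^i$ cover an interval of length $s$. Those with $|Y^i+b|\ge s/4$ have measure at least $s/2$, and whenever one of them is taken we have $|F^i|\ge s/8$. By (4.7),

$$s/2\le2\sigma_i\ \mathrm{meas}\{t\in I:|F^i(t)|\ge s/8\}.\tag{4.8}$$

Suppose next that the coordinate is $q^i$. Then $s\le2\sigma_i$. Let $G$ be a continuous path with $\dot G=-(f_k+f_{k+1})$ on $(k,k+1)$. By (4.7), the increment of $G-q$ on $[k,k+1]$ is

$$(-1)^k\big(E(Y_{k+1})-E(Y_k)\big)=\int_k^{k+1}DE(Y)\,dq .$$

By Lemma 3, its increment over the union of the complete unit intervals in $I$ is at most $C\varepsilon(s+V(I))$ in size. On each of the at most two remaining pieces, $|\dot G-\dot q|\le C\varepsilon|\dot Y|$ and $\dot Y$ is constant, so the increment is at most $C\varepsilon s$. Thus, for small $\varepsilon$,

$$s/2\le\int_I|\dot G^i|\,dt+C\varepsilon V(I).\tag{4.9}$$

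Adding (4.8) and (4.9) over the chosen intervals gives

$$sN(s)\le C\sum_i\sigma_i\ \mathrm{meas}\{t:|F^i(t)|\ge s/8\}+C\sum_{i:\,2\sigma_i\ge s}\ \sum_k|f_k^i|+C\varepsilon V .$$

Integrate over $0<s\le\mathrm{osc}\,\gamma$. Since $\int_0^m|F^i|\,dt\le\sum_k|f_k^i|$, each of the first two terms contributes at most $CW$. So $V\le CW+C\varepsilon V$. As $V$ is finite, (b) follows for small $\varepsilon$.

(c) *The error as a line integral.* Put $e_k=\langle E(y_k),q_k-z\rangle$. Differentiating $\langle E(Y),q-z\rangle$ on $(k,k+1)$, multiplying by $(-1)^k$ and using (4.7), we find

$$-(e_k+e_{k+1})=\int_k^{k+1}\Big(\langle E(Y),dY\rangle+\langle DE(Y)\,dq,\ q-z\rangle\Big).$$

The differential form on the right is the same for all $k$. Its coefficients and their Lipschitz constants are at most $C\varepsilon(1+|z|)$, and so are $|e_0|$ and $|e_m|$. We sum over $k$ and apply Lemma 3 and (b), obtaining

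$$|\Sigma(z)|\le C\varepsilon(1+|z|)(1+W).\tag{4.10}$$

For $z=0$, the relations (4.4), (4.6) and (4.10) give $W\le C+C\varepsilon(1+W)$. Hence $W\le C$ for small $\varepsilon$. Since $|q_0|\le C$, (4.10) now implies (4.5).

(d) *Removal of the assumption.* Suppose that $|q_k-q_0|\le4$ for $k\le j$, where $j<m$. Apply (4.4) and (4.5) to the steps $0,\dots,j$, with $z=q_0$. The left side of (4.4) is non-negative by (4.1). Therefore

$$|p_{j+1}-q_0|^2\le|y_0|^2+C\varepsilon\le4,$$

and $|q_{j+1}-q_0|\le2+|y_{j+1}|\le4$. The lemma follows by induction.

**13. Proof of Theorem 3, Case 2.** Suppose that the sequence is infinite, with limit $l$, and fix $m$. Put $m_0=m$, and let $m_{j+1}$ be the first index at which $d_\nu<\frac12d_{m_j}$. Write $\delta_j=d_{m_j}$, so that $\delta_j\le2^{-j}d_m$.

The process is homogeneous under dilations. Lemma 4 therefore applies, after division by $\delta_j$, to the block $m_j\le\nu<m_{j+1}$. Its first assertion and (4.1) give $|q_{m_{j+1}}-q_{m_j}|\le8\delta_j$, whence $|q_{m_j}-l|\le16\delta_j$. By its second assertion, the error of this block relative to $l$ is at most $C\varepsilon\delta_j^2$ in size.

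Add the identities (4.4) for all the blocks, with $z=l$. Since $\|p_m-l\|\ge d_m$, we get

$$4\sum_{\nu\ge m}\langle f_\nu,q_\nu-l\rangle\ge|p_m-l|^2-C\varepsilon d_m^2\ge\big(\tfrac12-C\varepsilon\big)d_m^2 .$$

For small $\varepsilon$ this contradicts (4.2), and Theorem 3 is proved.

## V. A Proof of Theorem 4

**14. A self-similar sequence.** Both cases come from a cone defined by four inequalities.

LEMMA 5. *Let $S$ be a linear isometry with $S^2=I$, and let $Sa=a$, $S\eta=\eta$, $Sb=-b$, $0<\kappa<1$. Put*

$$f=J(\eta+b),\qquad g_\tau=J(\eta+\kappa b-\tau\kappa a)\quad(0\le\tau\le1).$$

*Suppose that $f(\eta)>0$, that $g_\tau(\eta)>0$ for all $\tau$, and that*

$$f(a)=0,\qquad|f(b)|\le\kappa f(\eta),\qquad g_1(a)>g_1(b)+\kappa g_1(\eta).\tag{5.1}$$

*Then (1.3) has an infinite sequence for some bounded polytope with interior points.*

*Proof.* If $y=\eta+\kappa b-\tau\kappa a$, then $g_\tau(Sy)\le g_\tau(y)$, because $S$ is an isometry. So $g_\tau(b)\ge0$.

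The function $\tau g_\tau(a)-g_\tau(b)-\kappa g_\tau(\eta)$ is thus negative at $0$ and positive at $1$. Take a zero $\tau$, write $g=g_\tau$, and replace $a$ by $\tau a$. Then

$$g=J(\eta+\kappa b-\kappa a),\qquad g(a)=g(b)+\kappa g(\eta)>0.$$

Let $K$ be the $S$-invariant cone

$$f(x)\le0,\qquad f(Sx)\le0,\qquad g(x)\ge0,\qquad g(Sx)\ge0.$$

The point $a-t\eta$ is interior to $K$ for small $t>0$. The points

$$q_0=a,\qquad q_1=\frac{a-b-\kappa\eta}{1+\kappa}$$

belong to $K$. For $q_1$, the first two inequalities follow from (5.1), while $g(q_1)=0$ and $g(Sq_1)=2g(b)/(1+\kappa)$.

Start at $p_0=a+b+\eta$. Since $J(p_0-q_0)=f$ and $f(q_0)=0$, its nearest point is $q_0$ by (1.1). So $p_1=a-b-\eta$. Next $J(p_1-q_1)=-g/(1+\kappa)$, so the nearest point to $p_1$ is $q_1$. Hence

$$p_2=2q_1-p_1=\frac{1-\kappa}{1+\kappa}\,Sp_0 .$$

Reflexion with respect to $K$ commutes with $S$ and with dilations, so the sequence never enters $K$. Intersecting $K$ with a large cube about the origin which contains all the $q_\nu$ leaves the sequence unchanged.

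**15. Proof of Theorem 4, Case 1.** We display the first three coordinates, the others being zero. Up to a positive factor, which does not affect the hypotheses of Lemma 5, $Jx$ has coordinates $|x_i|^{r-1}\,\mathrm{sgn}\,x_i$.

Let $S$ interchange the first two coordinates. Since $r\ne2$, there is a real $L$ with $L(2-2^{r-1})>2^{r-1}$. For small $t>0$ take

$$\eta=(t,t,1),\qquad b=(t,-t,0),\qquad a=Lt\,\big(1,1,-(2t)^{r-1}\big),\qquad\kappa=2^{r-1}t^r .$$

Then $f=((2t)^{r-1},0,1)$, so $f(a)=0$, $f(b)=\kappa$ and $f(\eta)=1+\kappa$.

The coordinates of $g_\tau$ are those of $(t^{r-1},t^{r-1},1)$, each multiplied by $1+O(t^r)$, uniformly in $\tau$. Consequently

$$g_\tau(\eta)=1+O(t^r),\qquad g_\tau(b)=O(t^{2r}),\qquad g_\tau(a)=L(2-2^{r-1})t^r+O(t^{2r}).$$

For small $t$, Lemma 5 applies.

**16. Proof of Theorem 4, Case 2.** Let $x'$ denote the coordinates other than $x_3$. Choose a smooth, compactly supported function $\psi(x')$ which is even in $x_1$ and equals $3x_1^2x_2$ near the origin. Define

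$$\tfrac12\|x\|^2=\tfrac12|x|^2+\delta^3x_3^2\,\psi\Big(\frac{x'}{\delta x_3}\Big),$$

the last term being zero when $x_3=0$. That term is even, homogeneous of degree two, and smooth away from the origin. Its derivatives of order at most two are $O(\delta)$ on $|x|=1$. For small $\delta>0$ we thus have a smooth, strictly convex norm with $|E|,|DE|\le\varepsilon$ there. Fix such a $\delta$.

The change of sign of $x_1$ is an isometry $S$. Near $(0,0,1)$,

$$Jx=\Big(x_1+\frac{6x_1x_2}{x_3},\ \ x_2+\frac{3x_1^2}{x_3},\ \ x_3-\frac{3x_1^2x_2}{x_3^2}\Big).$$

For small $t>0$ take

$$\eta=(0,0,1),\qquad b=(t,0,0),\qquad a=(0,-1,3t^2),\qquad\kappa=t^2.$$

Then $f=(t,3t^2,1)$, so $f(a)=0$, $f(b)=\kappa$ and $f(\eta)=1$. Further, $g_\tau=(t^3,\tau t^2,1)+O(t^4)$. Hence $g_\tau(\eta)>0$ and

$$g_1(a)=2t^2+O(t^4),\qquad g_1(b)+\kappa g_1(\eta)=t^2+O(t^4).$$

Lemma 5 applies for small $t$, and Theorem 4 is proved.

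## References

1. S. Agmon, *The relaxation method for linear inequalities*, Can. J. Math., *6* (1954), 382–392.
2. L. M. Bregman, *The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming*, USSR Comput. Math. Math. Phys., *7* (1967), 200–217.
3. J.-L. Goffin, *The relaxation method for solving systems of linear inequalities*, Math. Oper. Res., *5* (1980), 388–414.
4. F. John, *Extremum problems with inequalities as subsidiary conditions*, Studies and Essays Presented to R. Courant (New York, 1948), 187–204.
5. S. Kakutani, *Some characterizations of Euclidean space*, Japan. J. Math., *16* (1939), 93–97.
6. R. M. Łochowski, *A new inequality for the Riemann–Stieltjes integrals driven by irregular signals in Banach spaces*, J. Inequal. Appl. (2018).
7. H. Martini and K. J. Swanepoel, *Antinorms and Radon curves*, Aequationes Math., *72* (2006), 110–138.
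8. T. S. Motzkin and I. J. Schoenberg, *The relaxation method for linear inequalities*, Can. J. Math., *6* (1954), 393–404.
9. R. R. Phelps, *Convex sets and nearest points II*, Proc. Amer. Math. Soc., *9* (1958), 867–873.
10. W. J. Stiles, *Closest-point maps and their products*, Nieuw Arch. Wisk. (3), *13* (1965), 19–29.
11. L. C. Young, *An inequality of the Hölder type, connected with Stieltjes integration*, Acta Math., *67* (1936), 251–282.
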